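\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\iconv}{ic}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{An Elementary Proof of a Sublinear Bound for the\\
Quantitative Doignon-Bell-Scarf Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $c(n,k)$ be the least number such that every system of linear inequalities in $\R^n$ with exactly $k$ integer solutions has a subsystem of at most $c(n,k)$ inequalities with the same integer solutions. Chestnut, Hildebrand, and Zenklusen deduced from a deep Roth-type theorem that $c(n,k)\le k\,e^{-\Omega(\log^{1/7}k)}\,2^n$. We give a short, self-contained proof that replaces all of the additive combinatorics by two counts of midpoints. The proof also raises the exponent $1/7$ to $1/2$, which is best possible.
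\end{abstract}

\section{Introduction}

By Helly's theorem, the absence of real solutions to a finite system of linear inequalities in $\R^n$ is always witnessed by at most $n+1$ of the inequalities. Doignon~\cite{doignon}, Bell~\cite{bell}, and Scarf~\cite{scarf} found that the corresponding number for integer solutions is $2^n$. Aliev, De Loera, and Louveaux~\cite{adl} extended the question to systems with finitely many integer solutions.

\begin{definition}
For integers $n\ge1$ and $k\ge0$, the number $c(n,k)$ is the least $m$ such that every finite system $Ax\le b$ in $\R^n$ with exactly $k$ integer solutions has a subsystem of at most $m$ inequalities with the same integer solutions.
\end{definition}

Bell's work gives $c(n,k)\le(k+2)^n$, and Aliev, Bassett, De Loera, and Louveaux~\cite{abdl} showed that $c(n,k)=O(k)\,2^n$. The main theorem of Chestnut, Hildebrand, and Zenklusen~\cite[Theorem~3.9]{chz} is the sublinear bound
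\begin{equation}\label{eq:chz}
c(n,k)\le\ell(n,k+1)\le\frac{k}{e^{\Omega(\log^{1/7}k)}}\cdot2^n .
\end{equation}
Here $\ell(n,k+1)-1$ is the largest number of vertices that a lattice polytope in $\R^n$ can have if it contains at most $k$ other lattice points. The estimate is asymptotic in $k$ and uniform in $n$.

Averkov, Gonz\'alez Merino, Paschke, Schymura, and Weltge~\cite[Theorem~4]{agpsw} proved that $c(n,k)\le(3n)^{5n}k^{(n-1)/(n+1)}$ for $k\ge1$, which has the right order in each fixed dimension. They use the flatness theorem and Andrews' bound on the number of vertices of a lattice polytope~\cite{andrews}; see~\cite{dillon} for a recent exposition of the latter. Because of the factor $(3n)^{5n}$, their bound does not imply~\eqref{eq:chz}.

The proof of~\eqref{eq:chz} in~\cite{chz} sorts the vertices of a lattice polytope into the $2^n$ parity classes. Two vertices in the same class have an integral midpoint, so it suffices to show that the largest class has many midpoints. Freiman isomorphisms, Ruzsa's modelling lemma, and the Pl\"unnecke-Ruzsa inequalities reduce this to a theorem of Schoen and Shkredov~\cite{ss} on sets of integers without solutions to $x_1+\dots+x_5=5x_6$. Later Roth-type theorems, such as those in~\cite{sisask,raghavan}, fit the same scheme, but they are difficult too. We are not aware of an earlier elementary proof of~\eqref{eq:chz}.

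\subsection*{Our Contributions}

Theorem~\ref{thm:main} states that, for all $n,k\ge1$,
\begin{equation}\label{eq:main}
c(n,k)<\ell(n,k+1)\le\frac{5k}{2^{\sqrt{(\log_2k)/3}}}\cdot2^n .
\end{equation}
This is~\eqref{eq:chz} with $1/2$ in place of $1/7$ and with explicit constants. The factor $5$ is absorbed into the exponent for large $k$. Some factor is needed for small $k$, since $c(n,1)=2^{n+1}-2$ by~\cite[Theorem~2]{abdl}.

We keep the parity classes and midpoints of~\cite{chz}. The main new step is to use all of the classes at once, since they draw their midpoints from the same $k$ points. A triangle is determined by the midpoints of its sides, so the classes together span at most $k^3$ triangles. Hence the average class has at most $2+2^{-n/3}k$ points, which is enough when $n$ is large. When $n$ is small, the pigeonhole principle provides a long lattice segment inside the polytope. Counting midpoints between this segment and the vertices bounds each class by $4k^{1-1/(n+1)}$. The two estimates meet when $n$ is of order $\sqrt{\log k}$.

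The tools are classical. Recovering three points from their pairwise sums is a familiar device in the study of sumsets. Finding a long lattice segment from two congruent points is the argument behind the bound $(k+2)^n$; see also Rabinowitz~\cite{rabinowitz}.

Section~\ref{sec:bell} proves the known reduction from inequalities to lattice polytopes, and Section~\ref{sec:upper} proves~\eqref{eq:main}. Neither section relies on a cited result. Section~\ref{sec:lower}, which is not part of the proof, uses a lower bound from~\cite{agpsw} to show that the exponent $1/2$ cannot be increased.

\section{Bell's Reduction to Lattice Polytopes}\label{sec:bell}

The lemma in this section is not new. It goes back to Bell~\cite{bell}, whose idea was to push each inequality outward until it meets an integer point. We work inside a finite set, as in~\cite{abdl,agpsw}, and break ties by a perturbation, as in~\cite{chz}.

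A finite set $V\subseteq\R^n$ is in \emph{convex position} if each of its points is a vertex of $\conv(V)$. We write $\iconv(V)=\conv(V)\cap\Z^n$. A system of inequalities is \emph{non-redundant} if deleting any one of them creates a new integer solution.

\begin{lemma}\label{lem:bell}
Let $a_i\cdot x\le b_i$, $i=1,\dots,m$, be a non-redundant system, and let $S$ be its set of integer solutions. There is a set $V\subseteq\Z^n$ of $m$ points in convex position with $\iconv(V)\setminus V\subseteq S$.
\end{lemma}

\begin{proof}
Choose $w_i\in\Z^n$ violating the $i$th inequality and no other, and put
\[
F=\iconv(\{w_1,\dots,w_m\}),\qquad U_i=\{x\in F: a_i\cdot x>b_i\}.
\]
The sets $U_i$ have union $F\setminus S$, and $w_i$ lies in $U_i$ alone. Since $F$ is finite, we can increase $b_i$ slightly and then perturb $a_i$ so that $U_i$ is unchanged and $a_i\cdot x$ takes distinct values on $F$.

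Let $v_i$ denote the point of $U_i$ that minimizes $a_i\cdot x$. As long as some $v_i$ also lies in a set $U_j$ with $j\ne i$, raise $b_i$ to $a_i\cdot v_i$ and update $U_i$ and $v_i$. Such a step deletes one point from $U_i$. It does not change the union of the sets, and it never deletes $w_i$, so $U_i$ stays non-empty. As $F$ is finite, the process stops, and then
\[
a_j\cdot v_i\le b_j<a_j\cdot v_j\qquad\text{for all }i\ne j.
\]
Set $V=\{v_1,\dots,v_m\}$. Each $v_j$ is the unique maximizer of $a_j\cdot x$ on $\conv(V)$, and $V$ consists of $m$ points in convex position. A point $z\in\iconv(V)\setminus V$ belongs to $F$ and satisfies $a_j\cdot z<a_j\cdot v_j$ for every $j$. By the choice of the $v_j$, it lies in no $U_j$. Hence $z\in S$.
\end{proof}

\section{Asymptotic Upper Bounds}\label{sec:upper}

We use the notation of~\cite{chz} for the extremal problem on lattice polytopes.

\begin{definition}
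The number $\ell(n,k)$ is the least $s$ such that every set $V\subseteq\Z^n$ of $s$ points in convex position satisfies $|\iconv(V)\setminus V|\ge k$.
\end{definition}

If $V$ is in convex position and $V'\subseteq V$, then $\iconv(V')\setminus V'\subseteq\iconv(V)\setminus V$. Thus $\ell(n,k+1)-1$ is the largest size of a set $V\subseteq\Z^n$ in convex position with $|\iconv(V)\setminus V|\le k$. Every system has a non-redundant subsystem with the same integer solutions, so Lemma~\ref{lem:bell} gives
\begin{equation}\label{eq:c-ell}
c(n,k)\le\ell(n,k+1)-1 .
\end{equation}

For the rest of this section, fix $n,k\ge1$ and a finite set $V\subseteq\Z^n$ in convex position such that $X=\iconv(V)\setminus V$ has at most $k$ points. The \emph{parity classes} of $V$ are its intersections with the $2^n$ cosets of $2\Z^n$. Convex position is used only through two facts:
\begin{enumerate}
\item[(a)] if the midpoint of two distinct points of $\conv(V)$ is integral, then it lies in $X$;
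\item[(b)] a line contains at most two points of $V$.
\end{enumerate}

The first count is effective in high dimension.

\begin{lemma}\label{lem:triangles}
$|V|\le(2+2^{-n/3}k)\,2^n$.
\end{lemma}

\begin{proof}
To each ordered triple $(x,y,z)$ of distinct points from a common parity class, assign the triple
\[
(p,q,r)=\Bigl(\frac{x+y}2,\ \frac{x+z}2,\ \frac{y+z}2\Bigr),
\]
which lies in $X^3$ by (a). We have $x=p+q-r$, $y=p+r-q$, and $z=q+r-p$, so this map is injective on the triples from all classes together.

Let $A_1,\dots,A_{2^n}$ be the classes and put $t_i=\max\{|A_i|-2,0\}$. The class $A_i$ supplies at least $t_i^3$ triples, so $\sum_i t_i^3\le k^3$. By the power mean inequality,
\[
\frac{|V|}{2^n}-2\le\frac1{2^n}\sum_i t_i
\le\Bigl(\frac1{2^n}\sum_i t_i^3\Bigr)^{1/3}\le2^{-n/3}k.\qedhere
\]
\end{proof}

The second count is effective in low dimension.

\begin{lemma}\label{lem:segment}
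$|V|\le4k^{n/(n+1)}\,2^n$.
\end{lemma}

\begin{proof}
It suffices to show that $|A|\le4k^{n/(n+1)}$ for each parity class $A$ with $|A|\ge2$. Let $q\ge1$ be the integer with $q^n<|A|\le(q+1)^n$. The class $A$ meets at most $q^n$ cosets of $2q\Z^n$, so it contains two points $u$ and $u+2qd$ with $d\in\Z^n\setminus\{0\}$. The points $u+2jd$, $j=0,\dots,q$, lie in $\conv(V)$ and have the parity of $A$. Therefore the midpoint
\[
p(a,j)=\frac{a+(u+2jd)}2
\]
is integral for each of the $(q+1)|A|$ pairs $(a,j)\in A\times\{0,\dots,q\}$.

By (a), we have $p(a,j)\in X$ unless $a=u+2jd$, and by (b) this excludes only two pairs. Moreover, each $z\in X$ arises from at most two pairs. Indeed, $p(a,j)=z$ places $a$ on the line $2z-u+\R d$, which leaves at most two choices of $a$ by (b), and $a$ then determines $j$. Hence
\[
|A|^{(n+1)/n}\le(q+1)|A|\le2k+2\le4k.\qedhere
\]
\end{proof}

It remains to take the better of the two estimates.

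\begin{theorem}\label{thm:main}
For all $n,k\ge1$,
\[
c(n,k)<\ell(n,k+1)\le\frac{5k}{2^{\sqrt{(\log_2k)/3}}}\cdot2^n .
\]
\end{theorem}

\begin{proof}
The first inequality is~\eqref{eq:c-ell}. For the second, put $L=\sqrt{(\log_2k)/3}$ and $K=2^{-L}k$. Since $k$ is a positive integer, $L\le\log_2k$, and so $K\ge1$.

If $n+1\le3L$, then $k^{1/(n+1)}=2^{3L^2/(n+1)}\ge2^L$, and Lemma~\ref{lem:segment} gives $|V|\le4K\,2^n$.

If $n+1>3L$, then $2^{-n/3}\le2\cdot2^{-L}$, and Lemma~\ref{lem:triangles} gives $|V|\le(2+2K)\,2^n\le4K\,2^n$.

As $V$ was arbitrary, $\ell(n,k+1)\le4K\,2^n+1\le5K\,2^n$.
\end{proof}

Averkov et al.~\cite[Open question~2]{agpsw} ask whether $c(n,k)\le Ck^{(n-1)/(n+1)}\,2^n$ for an absolute constant $C$. Lemma~\ref{lem:segment} and~\eqref{eq:c-ell} give a bound of this form with the larger exponent $n/(n+1)$. We do not settle their question.

\section{Asymptotic Lower Bounds}\label{sec:lower}

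To see that Theorem~\ref{thm:main} has the right shape, we let the dimension grow like $\sqrt{\log k}$, as in Behrend's construction of progression-free sets~\cite{behrend}. The required examples are supplied by the following result.

\begin{theorem}[{\cite[Theorem~4]{agpsw}}]\label{thm:agpsw}
For all $n,k\ge1$,
\[
c(n,k)\ge\Bigl\lfloor\bigl(k/(2n)\bigr)^{1/(n+1)}\Bigr\rfloor^{n-1}.
\]
\end{theorem}

\begin{corollary}
As $k\to\infty$,
\[
\sup_{n\ge1}\frac{c(n,k)}{2^n}=\frac{k}{e^{\Theta(\sqrt{\log k})}} .
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}. For the lower bound, let $k\ge2$, $\lambda=\sqrt{\log_2k}$, and $n=\lfloor\lambda\rfloor$. Then $k\ge2^{n^2}\ge2n$. Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, Theorem~\ref{thm:agpsw} yields
\[
\frac{c(n,k)}{2^n}\ge\frac{2}{4^n}\Bigl(\frac{k}{2n}\Bigr)^{\frac{n-1}{n+1}}
\ge\frac{k}{n\,4^n\,k^{2/(n+1)}}\ge\frac{k}{2^{5\lambda}} .
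\]
The last step uses $n\,4^n\le2^{3\lambda}$ and $k^{2/(n+1)}\le2^{2\lambda}$.
\end{proof}

\end{document}
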